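# A CHARACTERIZATION OF THE ANALYTIC KERNEL FUNCTIONS WITH CONVERGENT SMALL-STEP ITERATES FOR CONVEX QUADRATIC SYMMETRIC CONE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether the iterates of a kernel function-based interior-point method for convex quadratic symmetric cone optimization have a limit. For real analytic kernel functions $\psi$ and small step sizes, the answer is decided by the inequality $t\psi''(t)\ge\psi'(t)$. If it holds for all $t>0$, and the step sizes are small enough and tend to zero, then the iterates converge to the limit of the central path on every problem with a strictly feasible primal-dual point. If it fails somewhere, then there are a strictly complementary problem, a threshold $\tau$ and an open set of starting points for which neither the primal nor the dual outer iterates converge, for every sufficiently small update parameter $\theta$ and all step sizes at most $\theta^2$. Copies of this problem give the same failure for the default step size, with $\theta$ independent of the rank $r$ and $\tau=\Theta(r)$. The trigonometric kernel function of Wang, El Ghami and Steihaug belongs to the first class for every degree $p$ exactly when its parameter satisfies $u\le 1/4$.

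*Key words and phrases.* Interior-point methods, convex quadratic optimization, symmetric cone, kernel function, convergence of iterates, heteroclinic cycle.

## 1. Introduction

Let $\mathcal V$ be a Euclidean Jordan algebra (EJA) of rank $r$, with identity $e$, trace inner product $\langle\cdot,\cdot\rangle$ and cone of squares $\mathcal K$. We consider convex quadratic symmetric cone optimization (CQSCO), that is, the pair

$$(P)\quad \min\ \tfrac12\langle x,Q(x)\rangle+\langle c,x\rangle\quad\text{s.t.}\quad \mathcal A(x)=b,\ x\in\mathcal K,$$

$$(D)\quad \max\ -\tfrac12\langle x,Q(x)\rangle+b^Ty\quad\text{s.t.}\quad \mathcal A^Ty+s=Q(x)+c,\ s\in\mathcal K.$$

Here $\mathcal A$ is linear and surjective, and $Q$ is self-adjoint and positive semidefinite. We always assume the interior-point condition (IPC): some feasible $(x,y,s)$ has $x,s\in\operatorname{int}\mathcal K$.

Peng et al. [13] and Bai et al. [2] developed interior-point methods (IPMs) in which a univariate kernel function $\psi$ determines both the search direction and the proximity measure. Wang et al. [17] studied such a method for CQSCO with

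$$\psi_{p,u}(t)=\frac{t^2-1}{2}-\log t-\int_1^t\frac{u^2\tan^{2p}h(x)}{2p(x+2u)^2}\,dx,\qquad h(x)=\frac{\pi u(1-x)}{x+2u},\tag{1.1}$$

where $p\ge2$ is an integer and $0<u\le u^*\approx0.4275$. Their Lemma 2.7 states, for $t>1$, the strict form of

$$t\psi''(t)-\psi'(t)\ge0,\qquad t>0.\tag{1.2}$$

Their complexity analysis never uses this inequality. Moreover, it fails for $\psi_{p,u}$ when $u>1/4$ and $p$ is large (Lemma 2.3). This raises the question of what (1.2) does for the algorithm. We show that it governs whether the iterates, and not only the objective values, converge.

Convergence of iterates has been studied for the classical Newton direction in linear optimization and monotone linear complementarity [4, 8, 16]. In semidefinite optimization, the central path and the weighted paths of [12] converge for algebraic reasons [9, 12]. Sim and Zhao [15] and Sim [14] studied integral curves of search directions, showed that their accumulation points are solutions, and examined their analyticity. On the negative side, Bruin et al. [5] found chaotic behavior in a primal-dual affine-scaling method with long steps, and Bolte and Pauwels [3] constructed a Legendre function whose central path has no limit. In our examples the central path is a line segment and the steps may be arbitrarily short.

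The purpose of this paper is to prove the following for all kernel functions in the sense of Definition 2.2.

- If (1.2) holds, then for all $\theta$ and $\tau$, sufficiently short steps keep all accumulation points near the limit of the central path. If the steps also tend to zero, the iterates converge to it. Strict complementarity is not needed (Theorem 3.4).
- If (1.2) fails, then for a suitable $\tau$ and all small $\theta$ and steps, the outer iterates oscillate forever on an explicit strictly complementary problem, from an open set of starting points. The amplitude does not shrink with $\theta$ or the steps (Theorem 3.5). On copies of this problem, the default step size fails too (Corollary 3.6).

The second result rests on a general principle (Theorem 3.3). For small $\theta$ and steps, the normalized duality gap of the outer iterates increases, up to second-order terms, until the kernel direction is nearly a multiple of the affine-scaling direction. Table 1 lists some consequences.

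| Kernel function | Ref. | Small-step iterates |
|---|---|---|
| $\frac{t^2-1}{2}-\log t$ | classical | converge (Theorem 3.4) |
| $\frac{t^2-1}{2}+\frac{t^{1-p}-1}{p-1}$, $p>1$ | [13] | converge (Theorem 3.4) |
| $t-1+\frac{t^{1-p}-1}{p-1}$, $p>1$ | [2] | can diverge (Theorem 3.5) |
| $\psi_{p,u}$, $u\le1/4$ | [17] | converge (Theorem 3.4) |
| $\psi_{p,u}$, $u>1/4$, $p$ large | [17] | can diverge (Theorem 3.5) |

Table 1. Limiting behavior for some kernel functions

Section 2 collects facts on symmetric cones and kernel functions. Section 3 describes the algorithm and proves the results. Section 4 contains some remarks.

## 2. Preliminaries

### 2.1. Facts on symmetric cones

We refer to [7] for EJAs. We write $L(x)y=x\circ y$ and $P(x)=2L(x)^2-L(x^2)$. If $x=\sum_i\lambda_i(x)c_i$ is a spectral decomposition, then $f(x)=\sum_if(\lambda_i(x))c_i$. Eigenvalues are listed in decreasing order within each simple factor of $\mathcal V$, and $x\sim s$ means that the two lists agree. The norm is the Frobenius norm, and $x\preceq s$ means $s-x\in\mathcal K$.

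**Lemma 2.1** (see Lemmas 2.3 and 2.4 in [17] for (i) and (ii), and [1] for (iii))**.** *Let $x,s,d\in\operatorname{int}\mathcal K$.*

*(i) There is a unique $w\in\operatorname{int}\mathcal K$ with $P(w)s=x$. It depends smoothly on $(x,s)$, and $(P(w)^{1/2}s)^2\sim P(x^{1/2})s$.*

*(ii) Replacing $(x,s)$ by $(P(d)x,P(d)^{-1}s)$ does not change the eigenvalues of $P(x^{1/2})s$.*

*(iii) The eigenvalue map is Lipschitz continuous on $\mathcal V$.*

### 2.2. Properties of the kernel functions

**Definition 2.2.** A *kernel function* is a real analytic function $\psi$ on $(0,\infty)$ such that $\psi(1)=\psi'(1)=0$, $\psi''>0$ on $(0,1]$, and

$$\lim_{t\to0}\psi(t)=\lim_{t\to0}\psi''(t)=\infty,\qquad\liminf_{t\to\infty}\psi(t)/t>0.$$

Convexity on $(1,\infty)$ is not required. Put

$$\chi(t):=\psi'(t)/t.$$

Then $t^2\chi'=t\psi''-\psi'$, so $\chi'>0$ on $(0,1]$. By analyticity, (1.2) holds if and only if $\chi$ is strictly increasing. In that case $\psi$ grows at least quadratically, so every kernel function with $\psi(t)=o(t^2)$ violates (1.2).

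**Lemma 2.3.** *Each $\psi_{p,u}$ is a kernel function.*

*(i) If $u\le1/4$, then (1.2) holds for every $p$.*

*(ii) If $u>1/4$, then (1.2) fails for all sufficiently large $p$. For $u=2/5$ it fails for all $p\ge11$.*

*Proof.* See Appendix B. □

## 3. Limits of kernel function-based IPMs for CQSCO

### 3.1. Framework of the method

Since $y$ is determined by $(x,s)$, we omit it. For $\mu>0$, let $(x(\mu),s(\mu))$ be the strictly feasible pair with $s=\mu x^{-1}$. This central path is semialgebraic and bounded as $\mu\to0$, so it has a limit $(x^*,s^*)$.

For a strictly feasible pair with scaling point $w$, put

$$v=\frac{P(w)^{-1/2}x}{\sqrt\mu}=\frac{P(w)^{1/2}s}{\sqrt\mu},\qquad\lambda_i=\lambda_i(v),\qquad\Psi=\sum_{i=1}^r\psi(\lambda_i).$$

As a function of $\lambda\in(0,\infty)^r$, $\Psi$ has compact sublevel sets. Note that $\|v\|^2=\langle x,s\rangle/\mu$. The search direction is the unique solution of

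$$\mathcal A(\Delta x)=0,\qquad\mathcal A^T\Delta y+\Delta s=Q(\Delta x),\qquad d_x+d_s=-\psi'(v),\tag{3.1}$$

where $d_x=P(w)^{-1/2}\Delta x/\sqrt\mu$ and $d_s=P(w)^{1/2}\Delta s/\sqrt\mu$. Figure 1 shows the algorithm of [17] without its final accuracy test.

> **Input:** $\tau\ge1$, $0<\theta<1$, and a strictly feasible $(x^0,s^0)$ with $\Psi\le\tau$ at $\mu=\mu^0:=\langle x^0,s^0\rangle/r$.
>
> **repeat**
>
> 1. $\mu:=(1-\theta)\mu$;
> 2. **while** $\Psi>\tau$: solve (3.1), choose $\alpha>0$, and set $(x,s):=(x,s)+\alpha(\Delta x,\Delta s)$.

Figure 1. The kernel function-based IPM

A *run* is an execution in which every inner loop is finite. Its *outer iterates* $(x^k,s^k)$, with scaled elements $v^k$, are the points held after $k$ passes through the outer loop. In the situations below, each inner step lowers $\Psi$ by at least a fixed multiple of $\alpha$. Hence every admissible sequence of step sizes with infinite sum produces a run.

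The *default step size* of [2, 17] is

$$\tilde\alpha=1/\psi''\big(\rho(\|\psi'(v)\|)\big),\tag{3.2}$$

where $\rho:[0,\infty)\to(0,1]$ is the inverse of $-\psi'/2$.

### 3.2. Analysis of the eigenvalues

To first order, the eigenvalues of $v$ move independently of the problem data.

**Lemma 3.1.** *Let $\psi$ be any smooth function and $I\subset(0,\infty)$ a compact interval containing all $\lambda_i$. For small $\alpha$ the new point is strictly feasible, and*

$$\log\lambda_i(v_+)=\log\lambda_i-\tfrac\alpha2\chi(\lambda_i)+O(\alpha^2),\tag{3.3}$$

$$\Psi(v_+)=\Psi(v)-\tfrac\alpha2\|\psi'(v)\|^2+O(\alpha^2).\tag{3.4}$$

*The bound on $\alpha$ and the implied constants depend only on $\psi$, $I$ and $\mathcal V$.*

*Proof.* We have $\langle d_x,d_s\rangle=\langle\Delta x,Q(\Delta x)\rangle/\mu\ge0$. Hence $\|d_x\|,\|d_s\|\le\|\psi'(v)\|$, which gives strict feasibility. By Lemma 2.1,

$$v_+^2\sim P\big((v+\alpha d_x)^{1/2}\big)(v+\alpha d_s).$$

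Put $d=e-\frac\alpha4L(v)^{-1}(d_x-d_s)$. Then $P(d)^{\pm1}v=v\mp\frac\alpha2(d_x-d_s)+O(\alpha^2)$. Therefore both $P(d)(v+\alpha d_x)$ and $P(d)^{-1}(v+\alpha d_s)$ equal $v-\frac\alpha2\psi'(v)+O(\alpha^2)$. Lemma 2.1(ii) gives

$$v_+^2\sim\big(v-\tfrac\alpha2\psi'(v)\big)^2+O(\alpha^2).$$

The map $t\mapsto t-\frac\alpha2\psi'(t)$ is increasing on $I$ for small $\alpha$. So Lemma 2.1(iii) yields (3.3), and (3.4) follows. □

The *spread* of a group of eigenvalues is $\Lambda=\max\log\lambda_i-\min\log\lambda_i$, taken over the group. A $\mu$-update does not change it.

**Lemma 3.2.** *In Lemma 3.1, let a group of eigenvalues lie in a compact interval on which $\chi$ is strictly increasing. For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for all sufficiently small $\alpha$,*

$$\Lambda_+\le\max\{\varepsilon,\ \Lambda-c_\varepsilon\alpha\}.$$

*Proof.* Since $\log t-\frac\alpha2\chi(t)$ is increasing on $I$, (3.3) gives

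$$\Lambda_+\le\Lambda-\tfrac\alpha2\big(\chi(\max\lambda_i)-\chi(\min\lambda_i)\big)+O(\alpha^2).$$

If $\Lambda\ge\varepsilon/2$, the difference in parentheses has a positive lower bound by compactness. If $\Lambda<\varepsilon/2$, then $\Lambda_+\le\varepsilon$. □

The next theorem does not need (1.2).

**Theorem 3.3.** *Let $\psi$ be a kernel function and $\tau$ a regular value of $\Psi$. There are $C$ and $\theta_0>0$, depending only on $\psi$, $\tau$ and $\mathcal V$, such that the following holds if $\theta\le\theta_0$ and all step sizes are at most $\theta^2$.*

*(i) At all times $\Psi\le\tau+C\theta$, and each inner step starts with $\|\psi'(v)\|\ge1/C$.*

*(ii) The step sizes used between outer iterates $k$ and $k+1$ sum to $\theta a_k$, where $0\le a_k\le C$.*

*(iii) With $\sigma_k:=\|v^k-a_k\psi'(v^k)\|$,*

$$\|v^{k+1}\|^2-\|v^k\|^2\ge\theta\sigma_k^2-C\theta^2.$$

*In particular, over any $K$ consecutive outer iterations,*

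$$\sum\theta\sigma_k^2\le C(1+K\theta^2).\tag{3.5}$$

*Proof.* Since $\tau$ is regular, $\|\psi'(v)\|$ is bounded away from zero when $\Psi$ is near $\tau$. A $\mu$-update raises $\Psi$ by $O(\theta)$. By (3.4), each inner step then lowers it by at least a fixed multiple of $\alpha$. This proves (i) and (ii).

Write $\lambda_i=\lambda_i(v^k)$ and $f_i=\lambda_i-a_k\psi'(\lambda_i)$. Summing (3.3) over the inner loop gives $\lambda_i(v^{k+1})=\lambda_i+\frac\theta2f_i+O(\theta^2)$. Hence

$$\|v^{k+1}\|^2-\|v^k\|^2-2a_k\big(\Psi(v^{k+1})-\Psi(v^k)\big)=\theta\sum_if_i^2+O(\theta^2).$$

If $a_k=0$, this proves (iii). If $a_k>0$, the last inner step began with $\Psi>\tau$. Thus $\Psi(v^{k+1})\ge\tau-O(\theta^2)\ge\Psi(v^k)-O(\theta^2)$, and (iii) follows again. Since $\|v^k\|$ is bounded, summation gives (3.5). □

The equation $v=a\psi'(v)$ is the Lagrange condition for maximizing the normalized gap $\|v\|^2$ subject to $\Psi\le\tau$. It says that $\chi(\lambda_i)=1/a$ for all $i$. This forces equal eigenvalues under (1.2), and permits unequal ones otherwise.

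### 3.3. Convergence of the iterates

**Theorem 3.4.** *Let the kernel function $\psi$ satisfy (1.2). Let $0<\theta<1$, $\tau\ge1$ and $0<\varepsilon<1$. There is $\bar\alpha>0$, depending only on $\psi,\mathcal V,\theta,\tau,\varepsilon$, with the following property. For every CQSCO problem on $\mathcal V$ satisfying the IPC, each accumulation point $(\hat x,\hat s)$ of a run with step sizes at most $\bar\alpha$ satisfies*

$$(1-\varepsilon)x^*\preceq\hat x\preceq(1+\varepsilon)x^*,\qquad(1-\varepsilon)s^*\preceq\hat s\preceq(1+\varepsilon)s^*.$$

*If the step sizes also tend to zero, then the whole sequence of iterates converges to $(x^*,s^*)$.*

*Proof.* After a $\mu$-update, $\Psi$ is at most a constant $\Psi_0$ depending on $\psi,r,\theta,\tau$. Since $\psi'$ vanishes only at $1$, $\|\psi'(v)\|$ is bounded away from zero on $\{\tau\le\Psi\le\Psi_0\}$. By (3.4), short inner steps lower $\Psi$. So all eigenvalues stay in a fixed compact interval.

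Each update raises $\log\lambda_1$ by a fixed amount, and each inner step changes it by $O(\alpha)$. Hence the step sizes have infinite sum. By Lemma 3.2, the spread $\Lambda$ of all the eigenvalues eventually stays below any prescribed positive number, provided $\bar\alpha$ is small enough. If the step sizes tend to zero, then $\Lambda\to0$.

Now fix an iterate. Put $\mu'=\mu\lambda_{\min}(v)^2$, $v'=v/\lambda_{\min}(v)$ and $\bar x=P(w)^{-1/2}x(\mu')/\sqrt{\mu'}$. Then $\bar x^{-1}=P(w)^{1/2}s(\mu')/\sqrt{\mu'}$. Since $Q$ is positive semidefinite,

$$\langle v'-\bar x,\ v'-\bar x^{-1}\rangle=\langle x-x(\mu'),\ s-s(\mu')\rangle/\mu'\ge0.$$

Using $v'\succeq e$ and $\bar x+\bar x^{-1}\succeq2e$, we obtain

$$\operatorname{tr}(\bar x+\bar x^{-1}-2e)\le\langle v',\ \bar x+\bar x^{-1}-2e\rangle\le\|v'-e\|^2\le r(\exp\Lambda-1)^2.$$

Thus $v'$, $\bar x$ and $\bar x^{-1}$ are all close to $e$ when $\Lambda$ is small. Undoing the scaling gives $(1-\varepsilon)x(\mu')\preceq x\preceq(1+\varepsilon)x(\mu')$, and likewise for $s$. Both claims follow because $\mu'\to0$. □

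### 3.4. Divergence of the iterates

Let $\mathbf H^2$ be the algebra of $2\times2$ Hermitian matrices, whose cone is the four-dimensional second-order cone. For $m\ge2$, let $\mathcal V=\mathbf H^2\times\mathbf R^m\times\mathbf R^m$, so that $r=2m+2$, and put $q=m+2$. Consider

$$(E_m)\qquad\begin{aligned}\min\quad&x_2+q\xi_2^2\\ \text{s.t.}\quad&X=\begin{pmatrix}x_1&\xi_1+\mathrm i\xi_2\\ \xi_1-\mathrm i\xi_2&x_2\end{pmatrix}\succeq0,\\ &x'_j=1-x_1\ge0,\quad x''_j=x_2\ge0,\quad j=1,\dots,m.\end{aligned}$$

Repeating constraints to reweight a barrier is a familiar device [6]. The dual slack $(S,s',s'')$ satisfies

$$S=\begin{pmatrix}s_1&\mathrm iq\xi_2\\-\mathrm iq\xi_2&s_2\end{pmatrix},\qquad s_1=\sum_js'_j,\qquad s_2=1-\sum_js''_j.$$

The duality gap is $s_1+x_2+2q\xi_2^2$. On the central path,

$$\xi_1=\xi_2=0,\qquad x_1=s_2=s''_j=\frac1{m+1},\qquad x_2=s_1=(m+1)\mu.$$

Hence $x^*+s^*\in\operatorname{int}\mathcal K$, that is, $(E_m)$ is strictly complementary.

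**Theorem 3.5.** *Let the kernel function $\psi$ violate (1.2). Then there are $m$, $\tau\ge1$, $\theta_0>0$, $\beta>0$ and a nonempty relatively open set $U$ of admissible starting points for $(E_m)$ with the following property. Every run from $U$ with $\theta\le\theta_0$ and step sizes at most $\theta^2$ satisfies*

$$\limsup_kx_1^k-\liminf_kx_1^k\ge\beta,\qquad\limsup_ks_2^k-\liminf_ks_2^k\ge\beta.$$

The proof finds an attracting cycle of orbits joining two equilibria. This mechanism goes back to May and Leonard [11], and we detect it with an average Lyapunov function, as in [10].

*Proof.* Let $\lambda_1\ge\lambda_2$ be the eigenvalues of the matrix part of $v$, and $\lambda_3,\dots,\lambda_r$ the others. Then $\lambda_1^2,\lambda_2^2$ are the eigenvalues of $XS/\mu$. We proceed in six steps.

- **Step 1**: Remove the barrier parameter.

Let $T_\mu$ divide $x_2,x'',s_1,s'$ by $\mu$, divide $\xi_1,\xi_2$ by $\sqrt\mu$, and fix the other coordinates. This linear map preserves the feasible set. It has the form

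$$(x,s)\mapsto\big(P(d)x,\ \mu^{-1}P(d)^{-1}s\big),\qquad d=\big(\operatorname{diag}(1,\mu^{-1/2}),\ \mathbf 1,\ \mu^{-1/2}\mathbf 1\big).$$

It sends $w$ to $\sqrt\mu P(d)w$, and it preserves the $\lambda_i$ if the new barrier parameter is $1$.

Each simple factor has at most two eigenvalues. So on each factor $\psi'(v)=g_1v+g_2v^{-1}$, with coefficients depending only on those eigenvalues. The last equation of (3.1) then reads

$$\Delta x+P(w)\Delta s=-g_1x-g_2\mu s^{-1}.\tag{3.6}$$

Under $T_\mu$ both sides are multiplied by $P(d)$.

We may therefore work with $z=T_\mu(x,s)$ and barrier parameter $1$. An update becomes $z\mapsto T_{1-\theta}z=z+\theta Ez+O(\theta^2)$, where $E$ multiplies the three groups of coordinates above by $1$, $\frac12$ and $0$. The coordinates $x_1$ and $s_2$ are unaffected by this normalization.

The feasible points $z$ whose eigenvalues lie in a given compact interval form a compact set. Indeed, a bounded gap bounds all coordinates, and $\det x\det s=\prod\lambda_i^2$ keeps them away from the boundary.

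- **Step 2**: Compute the directions.

Suppose $\lambda_1>\lambda_2$, and write $v=\sum\lambda_ic_i$. For $\phi\in\mathbf R^r$, let $D(z,\phi)$ solve (3.1) with $\psi'(v)$ replaced by $\sum\phi_ic_i$. On the matrix factor, (3.6) holds with $g_1,g_2$ determined by $\phi_i=g_1\lambda_i+g_2/\lambda_i$ for $i=1,2$.

Let $W$ be the matrix part of $w$. Put $A^\#=\operatorname{tr}(A)I-A$ and $\kappa=\det W=\sqrt{\det X/\det S}$. The Cayley–Hamilton theorem gives

$$\lambda_1\lambda_2S^{-1}=\kappa S^\#,\qquad(\lambda_1+\lambda_2)W=X+\kappa S^\#,\qquad WAW=\operatorname{tr}(WA)W-\kappa A^\#.$$

Thus (3.6) becomes

$$\Delta X-\kappa\Delta S^\#=\gamma_1X-\gamma_2\kappa S^\#,\tag{3.7}$$

where

$$\gamma_1=\gamma-g_1,\qquad\gamma_2=\frac{g_2}{\lambda_1\lambda_2}-\gamma,\qquad\gamma=-\frac{\operatorname{tr}(W\Delta S)}{\lambda_1+\lambda_2}.$$

Its off-diagonal entry gives

$$\Delta\xi_1=\gamma_1\xi_1,\qquad\Delta\xi_2=\frac{\gamma_1+\kappa q\gamma_2}{1+\kappa q}\,\xi_2.\tag{3.8}$$

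Both $D$ and the coefficients in (3.8) are smooth in $z$ and linear in $\phi$.

The choice $\phi=\lambda$ gives the affine-scaling direction, for which $\gamma_1+\gamma_2=-1$. Define

$$F(z)=D(z,\lambda)+Ez.$$

By Lemma 3.1 with $\psi(t)=t^2/2$, the first term changes each $\log\lambda_i$ at rate $-\frac12$. The second does so at rate $\frac12$. Hence the flow $\dot z=F(z)$ preserves every eigenvalue.

Put $V=|\xi_1|^{q-1}|\xi_2|^{q+1}$. By (3.8), the flow satisfies $\dot\xi_j=R_j\xi_j$ and $\dot V=R_0V$, where $R_1=\gamma_1+\frac12$ and

$$R_2=\frac{1-\kappa q}{1+\kappa q}R_1,\qquad R_0=(q-1)R_1+(q+1)R_2=\frac{2q(1-\kappa)}{1+\kappa q}R_1.\tag{3.9}$$

- **Step 3**: Describe the flow when all eigenvalues except one are equal.

For $\omega>0$ and $1<\nu<m$, let $\Sigma$ be the set of feasible $z$ with $\lambda_1=\nu\omega$ and $\lambda_2=\dots=\lambda_r=\omega$. Put $\zeta_j=x_js_j$ for $j=1,2$. The scalar eigenvalues determine $s',s''$ and give $(1-x_1)s_1=x_2(1-s_2)=m\omega^2$. Thus

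$$s_1=\zeta_1+m\omega^2,\quad x_1=\frac{\zeta_1}{\zeta_1+m\omega^2},\quad x_2=\zeta_2+m\omega^2,\quad s_2=\frac{\zeta_2}{\zeta_2+m\omega^2}.\tag{3.10}$$

The remaining conditions are

$$\zeta_2=(\nu^2+1)\omega^2-\zeta_1-2q\xi_2^2,\qquad G:=\log\det X+\log\det S=\log(\nu^2\omega^4).$$

Use the first of these to eliminate $\zeta_2$. As functions of $(\zeta_1,\xi_1,\xi_2)$, the diagonal entries of $X$ and $S$ are then concave, and the other entries are linear. Hence $G$ is concave on the bounded convex domain where $\zeta_1,\zeta_2>0$ and $X,S\succ0$. It tends to $-\infty$ at the boundary. At the point with $\xi_1=\xi_2=0$ and $\zeta_1=\zeta_2$, it exceeds $\log(\nu^2\omega^4)$.

So $\Sigma$ is the boundary of a convex body in $\mathbf R^3$ whose interior meets the $\zeta_1$-axis. This axis meets $\Sigma$ in two points:

$$z_+:\ (\zeta_1,\zeta_2)=(\nu^2\omega^2,\omega^2),\qquad z_-:\ (\zeta_1,\zeta_2)=(\omega^2,\nu^2\omega^2).$$

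The set $\Sigma\cap\{V=0\}$ consists of $z_\pm$ and four arcs joining them. Each plane $\xi_j=0$ is invariant. Thus $z_\pm$ are equilibria and the arcs are invariant.

On $\Sigma$ we have $\det S<s_1<(\nu^2+m+1)\omega^2$. Therefore

$$\kappa=\frac{\nu\omega^2}{\det S}>\frac{\nu}{\nu^2+m+1}\ge\frac1q.\tag{3.11}$$

At any equilibrium, $\Delta x_1=\Delta s_2=0$, $\Delta x_2=-x_2$ and $\Delta s_1=-s_1$. The diagonal entries of (3.7) give

$$(\tfrac12-R_1)x_1=(\tfrac12+R_1)\kappa s_2,\qquad(\tfrac12+R_1)x_2=(\tfrac12-R_1)\kappa s_1.$$

It follows that $|R_1|<\frac12$ and

$$x_1x_2=\kappa^2s_1s_2,\qquad\frac{\zeta_1}{\zeta_2}=\Big(\frac{1+2R_1}{1-2R_1}\Big)^2.\tag{3.12}$$

Together with $\det X=\kappa^2\det S$, the first equation yields $\xi_1^2=(\kappa^2q^2-1)\xi_2^2$. By (3.11), this is impossible when exactly one $\xi_j$ vanishes. So the open arcs contain no equilibrium, and every orbit in $\Sigma\cap\{V=0\}$ converges to $z_+$ or $z_-$.

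By (3.10),

$$\kappa(z_+)=\frac1{\kappa(z_-)}=\frac{\nu(m+1)}{\nu^2+m}>1,$$

since $(\nu-1)(m-\nu)>0$. By (3.12), $R_1(z_+)>0>R_1(z_-)$. Now (3.9) and (3.11) give

$$R_0(z_\pm)<0,\qquad R_1(z_+)>0,\qquad R_2(z_-)>0.\tag{3.13}$$

- **Step 4**: Choose $m$ and $\tau$ so that $\lambda_1$ stays apart from the other eigenvalues.

Let $t^*=\inf\{t:\chi'(t)<0\}>1$. By analyticity, $\chi$ is strictly increasing on $(0,t^*]$ and strictly decreasing just after $t^*$. Choose $1<t_2<t^*<t_1$ with

$$\chi(t_1)<\chi(t_2),\qquad8\psi(t_2)<\liminf_{t\to\infty}\psi(t)/t.$$

If $\inf_{t>t^*}\chi(t)\le0$, this is possible with $t_2$ near $1$. Otherwise $\psi$ grows at least quadratically, and it is possible with $t_2$ near $t^*$.

Put $\nu_0=t_1/t_2$. Choose $\eta>0$ with $[t_2-2\eta,t_2+2\eta]\subset(1,t^*)$ and

$$\chi(\nu t)<\chi(t)\quad\text{for }|t-t_2|\le2\eta,\ \ \nu_0\le\nu\le\nu_0+\eta.\tag{3.14}$$

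Choose $t_0\in(\frac12,1)$ with $\psi(t_0)<\psi(t_2-\eta)$. Let $H$ be the maximum of $\psi$ on $[t_0,(\nu_0+\eta)t^*]$.

By Sard's theorem, $\Psi$ has a regular value $\tau$ with $0\le\tau-(r-1)\psi(t_2)\le1$. Fix $m$ so large that $\tau\ge1$, that $r>t_0^2\big((\nu_0+\eta)^2+r-1\big)$, and that

$$(r-1)\psi(t_2-\eta)+H<\tau,\tag{3.15}$$

$$(r-1)\psi(t_2+\eta)+\inf\psi>\tau+1,\tag{3.16}$$

$$\psi(t)>\tau+1\quad\text{for }t\ge m/4.\tag{3.17}$$

Let $\Lambda$ be the spread of $\lambda_2,\dots,\lambda_r$, and let $0<\varepsilon\le\eta/t^*$. Consider starting points whose normalization $z^0$ satisfies

$$\Lambda<\varepsilon,\qquad t_0<\lambda_i<t_2-\eta\ \ (i\ge2),\qquad\nu_0<\lambda_1/\lambda_2<\nu_0+\eta.\tag{3.18}$$

They form an open set, and they satisfy $\Psi<\tau$ by (3.15). One of them is the point $z_+$ with $\nu=\nu_0+\eta/2$ and $\omega^2=r/(\nu^2+r-1)$, for which $\mu^0=1$.

We claim that, for $\theta$ small in terms of $\varepsilon$, all iterates satisfy

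$$\Lambda\le\varepsilon,\qquad t_0\le\lambda_i\le t_2+2\eta\ \ (i\ge2),\qquad\nu_0\le\lambda_1/\lambda_2\le m/2.\tag{3.19}$$

By Theorem 3.3(i), $\Psi\le\tau+1$ throughout. We argue by induction over updates and inner steps.

1. Lemma 3.2 preserves $\Lambda\le\varepsilon$.
2. Updates raise all eigenvalues, and $\chi(t_0)<0$. So (3.3) preserves $\lambda_i\ge t_0$.
3. A move changes the eigenvalues by $O(\theta)$, so afterwards $\lambda_i<t^*$ for $i\ge2$. These eigenvalues differ by at most $t^*\varepsilon\le\eta$. If one exceeded $t_2+2\eta$, all would exceed $t_2+\eta$, contradicting (3.16).
4. Since $\psi(\lambda_i)\ge0$ for $i\ge2$, (3.17) gives $\lambda_1<m/4$. Hence $\lambda_1/\lambda_2\le m/2$.
5. The bound $\lambda_1/\lambda_2\ge\nu_0$ could be lost only in an inner step that starts with $\lambda_1/\lambda_2\le\nu_0+\eta$. There $\psi(\lambda_1)\le H$ and $\Psi>\tau$. By (3.15), some $\lambda_i$ with $i\ge2$ exceeds $t_2-\eta$, so $|\lambda_2-t_2|\le2\eta$. By (3.14), compactness and (3.3), the step increases $\lambda_1/\lambda_2$.

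This proves (3.19).

- **Step 5**: Compare the run with the flow.

Let $Z$ be the compact set defined by the second and third conditions of (3.19). It does not depend on $\varepsilon$ or $\theta$. Put

$$\Gamma=\{z\in Z:\Lambda=0,\ V=0\}.$$

This compact invariant set is a union of sets $\Sigma\cap\{V=0\}$ from Step 3. Put

$$\underline x=\frac1{m+1},\qquad\overline x=\frac{\nu_0^2}{\nu_0^2+m},\qquad\beta=\frac{\overline x-\underline x}5,$$

$$B_+=\{x_1>\overline x-\beta,\ s_2<\underline x+\beta\},\qquad B_-=\{x_1<\underline x+\beta,\ s_2>\overline x-\beta\}.$$

By (3.10), all points $z_\pm$ of $\Gamma$ lie in $B_\pm$. By Step 3 and (3.13), Lemma A.1 applies to the pairs $(-R_0,\emptyset)$, $(R_1,B_-)$ and $(R_2,B_+)$. It gives a time $T$ such that, along every orbit segment of length $T$ in $\Gamma$,

$$\int R_0\le-2,\qquad\int R_1\ge2\ \text{ if it avoids }B_-,\qquad\int R_2\ge2\ \text{ if it avoids }B_+.\tag{3.20}$$

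By Theorem 3.3(ii), the normalized outer iterates satisfy

$$z^{k+1}=z^k+\theta Ez^k+\theta D\big(z^k,a_k\psi'(\lambda)\big)+O(\theta^2).$$

Here $\|a_k\psi'(\lambda)-\lambda\|=\sigma_k$. Linearity in $\phi$ and (3.8) therefore give

$$z^{k+1}=z^k+\theta F(z^k)+O(\theta\sigma_k+\theta^2),\tag{3.21}$$

$$\xi_j^{k+1}=\xi_j^k\exp\big(\theta R_j(z^k)+O(\theta\sigma_k+\theta^2)\big),\qquad j=1,2.\tag{3.22}$$

The implied constants do not depend on $\varepsilon$ or $\theta$.

Divide the run into *windows* of $\lceil T/\theta\rceil$ outer iterations, and assume $V(z^0)>0$. Since $\sigma_k$ is bounded, each of $\log V$, $\log|\xi_1|$ and $\log|\xi_2|$ changes by at most a constant $M$ in any window. Call a window *quiet* if $\sum\theta\sigma_k^2\le\varepsilon^2$ over it. In that case $\sum\theta\sigma_k\le\varepsilon\sqrt{T+1}$.

Let $\theta\le\varepsilon$, and consider a quiet window that starts with $V\le\varepsilon$. By (3.19) and compactness, its first point is within $o(1)$ of $\Gamma$ as $\varepsilon\to0$. By (3.21) and the discrete Gronwall inequality, the whole window follows an orbit segment of $\Gamma$ within $o(1)$. By (3.22), the changes in the three logarithms equal the integrals in (3.20) up to $o(1)$. All these errors are uniform.

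We can thus fix $\varepsilon$ so that every such window has the following properties.

(a) $\log V$ falls by at least $1$.

(b) Either $\log|\xi_1|$ rises by at least $1$, or an outer iterate of the window is within $\beta$ of $B_-$.

(c) Either $\log|\xi_2|$ rises by at least $1$, or an outer iterate of the window is within $\beta$ of $B_+$.

- **Step 6**: Count the windows.

By (3.5), at most $C\varepsilon^{-2}\big(1+n\theta(T+1)\big)$ of any $n$ consecutive windows are not quiet. Take $\theta_0$ small enough for the previous steps, and so small that this number is at most

$$n_0+\frac n{2(M+1)},\qquad n_0=C\varepsilon^{-2}.$$

Let $U$ consist of the starting points that satisfy (3.18) and

$$0<V(z^0)<\varepsilon\exp(-(M+1)n_0).$$

This set is open. It contains all points with $\xi_1\xi_2\ne0$ that are close enough to the point $z_+$ of Step 4.

By induction and (a), every window starts with $V\le\varepsilon$, because after $n$ windows

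$$\log V\le\log V(z^0)+(M+1)n_0-n/2<\log\varepsilon.$$

Suppose that only finitely many outer iterates are within $\beta$ of $B_-$. By (b), any $n$ consecutive late windows raise $\log|\xi_1|$ by at least $n/2-(M+1)n_0$. This is impossible, since $\xi_1$ is bounded on $Z$. The same argument with (c) applies to $B_+$.

Hence each of the sequences $x_1^k$ and $s_2^k$ is infinitely often at least $\overline x-2\beta$, and infinitely often at most $\underline x+2\beta$. These two numbers differ by $\beta$. □

**Corollary 3.6.** *Under the hypothesis of Theorem 3.5, fix $\theta\le\theta_0$. For all sufficiently large $N$, there is a strictly complementary CQSCO problem of rank $N(2m+2)$ on which the algorithm, with threshold $N\tau$, the default step size and a suitable starting point, has divergent primal and dual outer iterates. The oscillation is at least $\beta$.*

*Proof.* Take the direct product of $N$ copies of $(E_m)$, all started at the same point of $U$. The copies remain identical, and each executes Figure 1 with threshold $\tau$.

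As long as the earlier step sizes are at most $\theta^2$, Theorem 3.3(i) shows that the product has $\|\psi'(v)\|=\Theta(\sqrt N)$ at each inner step. Since $\psi''(t)\to\infty$ as $t\to0$, (3.2) gives $\tilde\alpha\le\theta^2$ for large $N$. By induction this holds at every step. For fixed $N$, the steps are also bounded away from zero, so every inner loop is finite. Theorem 3.5 now applies to each copy. □

**Corollary 3.7.** *For a kernel function $\psi$, the following are equivalent.*

*(i) $t\psi''(t)\ge\psi'(t)$ for all $t>0$.*

*(ii) For every CQSCO problem satisfying the IPC and all $\theta,\tau$, there is $\bar\alpha>0$ such that every run whose step sizes are at most $\bar\alpha$ and tend to zero converges.*

*The function $\psi_{p,u}$ has these properties for every $p$ if and only if $u\le1/4$.*

*Proof.* Theorem 3.4 shows that (i) implies (ii). If (i) fails, apply Theorem 3.5 with $j$-th step size $\min\{\bar\alpha,\theta^2\}/j$. The last statement follows from Lemma 2.3. □

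## 4. Conclusions and remarks

We have shown that $t\psi''\ge\psi'$ is the exact condition under which an analytic kernel function gives convergent iterates for CQSCO with small, vanishing step sizes. It excludes every kernel function of subquadratic growth, and part of the parameter range proposed for (1.1). In the divergent runs the duality gap still tends to zero, so they do not conflict with iteration bounds.

Two restrictions remain. Theorem 3.4 needs short steps, and does not assert convergence for the default step size or for a line search. Theorem 3.5 needs $\theta$ below a constant depending on $\psi$. It would be useful to know, for a given kernel function, exactly which pairs $(\theta,\tau)$ allow divergence.

## Appendix A. A technical lemma

The following compactness argument is standard for average Lyapunov functions [10].

**Lemma A.1.** *Let $\Gamma$ be a compact invariant set of a flow, $f$ a continuous function and $B$ an open set. Suppose that every forward orbit $z(t)$ in $\Gamma$ either meets $B$ or satisfies $\int_0^tf(z(t'))\,dt'\to\infty$. Then, for all sufficiently large $T$, every orbit segment of length $T$ in $\Gamma\setminus B$ has $\int f\ge2$.*

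*Proof.* For each initial point there is a time at which the orbit lies in $B$ or the integral exceeds $1$. The same time works for nearby initial points. By compactness, these times can be chosen below a common $T_0>0$.

A segment of length $T$ that avoids $B$ therefore splits into at least $T/T_0-1$ pieces with integral greater than $1$, and a remainder of length at most $T_0$. Its integral is at least $T/T_0-1-T_0\max_\Gamma|f|$. □

## Appendix B. Proof of Lemma 2.3

Write $\psi=\psi_{p,u}$ and $h=h(t)$. The function $h$ decreases from $\pi/2$ to $-\pi u>-\pi/2$ and vanishes at $1$. So $\psi$ is analytic on $(0,\infty)$, and

$$\psi'(t)=t-\frac1t-\frac{u^2\tan^{2p}h}{2p(t+2u)^2},$$

$$\psi''(t)=1+\frac1{t^2}+\frac{u^2\tan^{2p}h}{p(t+2u)^3}+\frac{\pi u^3(1+2u)}{(t+2u)^4}\tan^{2p-1}h\,\sec^2h.$$

On $(0,1]$ we have $\psi''\ge1+t^{-2}$ and $\psi\ge\frac{t^2-1}2-\log t$. The integral in (1.1) stays bounded as $t\to\infty$. Thus $\psi$ is a kernel function.

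(i) Let $u\le1/4$ and $t>1$. Then $|\tan h|<1$. Dropping nonnegative terms gives

$$t\psi''(t)-\psi'(t)\ge\frac2t-\frac{2\pi u^3(1+2u)t}{(t+2u)^4}\ge\frac2t-\frac{3\pi}{64t^3}>0.$$

(ii) Let $u>1/4$ and fix $t>6u/(4u-1)$. Then $\tan h<-1$, so $\psi'(t)\to-\infty$ as $p\to\infty$. For large $p$ we get $\chi(t)<0=\chi(1)$ with $t>1$, so (1.2) fails.

For $u=2/5$ we have $h(10)=-\pi/3$, and

$$\psi'(10)=\frac{99}{10}-\frac{3^p}{1458\,p}<0\qquad\text{for }p\ge11.\qquad\square$$

**Remark.** In case (ii), $\psi$ is not even convex, so Lemma 2.7 of [17] cannot hold on its whole stated range. The error is in Situations 18-a.2.2 and 18-c.2.2 of its proof, where $\tan^{2p}h$ is factored out incorrectly.
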